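\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,bm,amsmath,amssymb,amsthm}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\One}{\bm{I}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\ena}{\hat\epsilon}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\La}{\bm{\Lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Learning curves for multi-task Gaussian process regression\\ with chosen inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

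\begin{document}

\maketitle

\begin{abstract}
Ashton and Sollich proposed self-consistency equations for the Bayes error of multi-task Gaussian process (GP) regression with $n_\tau$ examples for each task $\tau$. For independently drawn inputs their prediction can be wrong by an arbitrarily large factor. We prove that it becomes a guarantee when the learner may choose the inputs. Take any number of tasks, any input distributions, any positive noise levels and any correctly specified covariance of finite trace, factorizing or not. Then a volume-sampled design with $n_\tau+1$ examples per task has, on every task, an average Bayes error of at most the predicted value. With $n_\tau-1$ examples its error is at least that value. The guarantee is tight in the worst case: for every inter-task covariance and every finite spectral profile there are, in a high-dimensional limit, input pools (one per task) on which no design beats the prediction. For finite pools we also give a deterministic algorithm, polynomial in exact real arithmetic, that reaches any given weighted sum of the predicted errors to within a factor $1+\delta$ using $n_\tau+O(\log(2+n_\tau))$ examples for task $\tau$. Neither overhead depends on the number of tasks, the kernel or the noise.
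\end{abstract}

\section{Introduction and motivation}

A multi-task Gaussian process (GP) prior lets observations of one function inform predictions of several others~\cite{BonChaWil08,AlvRosLaw12}. Before collecting data for such a model, one wants to know how many examples each task will need. This is what the learning curve describes: the Bayes error on each of $T$ tasks as a function of the numbers of examples $n_1,\ldots,n_T$.

Chai~\cite{Chai09} gave bounds for two tasks. Ashton and Sollich~\cite{AshSol12}, building on~\cite{Sollich99}, obtained a prediction for any $T$ in the form of $T$ self-consistency equations. They used it to identify effects such as collective learning and the asymptotic uselessness of transfer between smooth functions. Their derivation replaces the average of a ratio by a ratio of averages, and it assumes that the covariance factorizes into a task part and an input part. In their simulations the true errors are generally larger than predicted. For independently drawn inputs, equations of this kind have since been justified for a single task under concentration assumptions on the features~\cite{CheMon24,MisSae24}. Without such assumptions there are bounds that lose a factor of one plus the signal-to-noise ratio~\cite{OppViv99,MouRos22}. Some restriction is unavoidable, because the ratio of true to predicted error is unbounded (Sec.~\ref{sec:examples}).

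We ask whether the predicted errors can be attained by \emph{choosing} the inputs. When there is a single budget of examples, much is known. Volume sampling, which weights a set of inputs by its Gram determinant, gives sharp worst-case bounds for column subset selection~\cite{DesRadVemWan06,GurSin12}, and related methods do so for A-optimal design~\cite{NikSinTan22,LauWanZho24}. The closest work to ours is that of Derezi\'nski and co-authors~\cite{DerLiaMah20,DerKhaMah20}. They showed that self-consistent formulae hold exactly for determinantal samples of \emph{random} size, and in~\cite{DerKhaMah20} passed to a fixed size by a concentration bound, at some loss in the error. Multi-task learning has one budget per task, and this raises two difficulties. Concentration and a union bound would cost of order $\sqrt{n_\tau\log T}+\log T$ extra examples for task $\tau$, which swamps the budget when there are many tasks with few examples each. Also, volume sampling with $T$ quotas involves mixed discriminants, which are \#P-hard to compute; the exact samplers of~\cite{CelDesKatStrVis17} are polynomial when $T$ is fixed. Our aim is to overcome both difficulties, and so to give the equations of~\cite{AshSol12} an exact meaning for arbitrary $T$.

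In Sec.~\ref{sec:setup} we write the prediction for general multi-task covariances of finite trace. We assume throughout that the model is correctly specified and that the noise variances are positive. In Sec.~\ref{sec:volume} we prove that the prediction is the learning curve of volume sampling to within one example per task (Theorem~\ref{thm:volume}). Sec.~\ref{sec:algorithm} treats computation for finite input pools. It gives a deterministic polynomial-time algorithm that reaches a weighted sum of the predicted errors, up to a factor $1+\delta$, with $O(\log(2+n_\tau))$ extra examples for task $\tau$ (Theorem~\ref{thm:algorithm}). In Sec.~\ref{sec:discussion} we turn to converses. In a high-dimensional limit with a separate pool for each task, the prediction equals the error of the best design for the worst model with the given spectrum (Theorem~\ref{thm:minimax}). We also bound the optimal learning curve of a fixed covariance from both sides, and draw consequences for experimental design and column selection with quotas.

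\section{GP regression, designs and Bayes error}
\label{sec:setup}

Let $f_1,\ldots,f_T$ have a zero-mean GP prior with covariance
\[
\langle f_\tau(x)f_{\tau'}(x')\rangle=\bphi_\tau(x)\T\bphi_{\tau'}(x').
\]
The feature maps $\bphi_\tau$ are measurable and take values in a separable real Hilbert space, for which we use matrix notation. Task $\tau$ has input distribution $P_\tau$, and its outputs carry independent Gaussian noise of variance $\sigma_\tau^2>0$. We assume that the operators
\[
\bA_\tau=\langle\bphi_\tau(x)\bphi_\tau(x)\T\rangle_{x\sim P_\tau}
\]
have finite trace. We write $\preceq$ for the order on positive semi-definite (p.s.d.) operators.

A \emph{design} is a finite list of pairs $(\tau_\ell,x_\ell)$, with repetitions allowed. Its size is the vector $k=(k_1,\ldots,k_T)$ of the numbers of examples for each task. Put $\bphi_\ell=\bphi_{\tau_\ell}(x_\ell)$. The Gram matrix has entries $K_{\ell m}=\bphi_\ell\T\bphi_m+\sigma_{\tau_\ell}^2\delta_{\ell m}$. The posterior covariance in feature space and the Bayes error on task $\tau$ are
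\begin{equation}
\Gcal=\Bigl(\One+\sum_\ell\sigma_{\tau_\ell}^{-2}\bphi_\ell\bphi_\ell\T\Bigr)^{-1},
\qquad
\ena_\tau=\tr\bA_\tau\Gcal .
\end{equation}

To state the prediction, define for $h\in[0,\infty)^T$
\begin{equation}
\bG(h)=\Bigl(\One+\sum_\tau h_\tau\bA_\tau\Bigr)^{-1},\qquad
\epsilon_\tau(h)=\tr\bA_\tau\bG(h),\qquad
\nu_\tau(h)=h_\tau[\sigma_\tau^2+\epsilon_\tau(h)].
\end{equation}
The predicted errors for sample sizes $n=(n_1,\ldots,n_T)$ are $\epsilon_\tau=\epsilon_\tau(h)$, where $h$ solves $\nu(h)=n$. Equivalently,
\begin{equation}
\epsilon_\tau=\tr\bA_\tau\Bigl(\One+\sum_{\tau'}\frac{n_{\tau'}}{\sigma_{\tau'}^2+\epsilon_{\tau'}}\bA_{\tau'}\Bigr)^{-1}.
\label{prediction}
\end{equation}
Suppose the covariance is $D_{\tau\tau'}\sum_i\lambda_i\varphi_i(x)\varphi_i(x')$, with the $\varphi_i$ orthonormal under each $P_\tau$. Then we can take $\bA_\tau=(\bD^{1/2}\bm{e}_\tau\bm{e}_\tau\T\bD^{1/2})\otimes\La$ with $\La=\mathrm{diag}(\lambda_i)$. For invertible $\bD$ this gives $\epsilon_\tau=\sum_i[(\lambda_i^{-1}\bD^{-1}+\mathrm{diag}(h))^{-1}]_{\tau\tau}$, which is the main result of~\cite{AshSol12}.

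The equation $\nu(h)=n$ has exactly one solution for each $n\in[0,\infty)^T$. Indeed, $h_\tau=0$ precisely when $n_\tau=0$, and the remaining equations say that $h$ is a stationary point of
\[
\sum_\tau(\sigma_\tau^2h_\tau-n_\tau\log h_\tau)+\log\det\Bigl(\One+\sum_\tau h_\tau\bA_\tau\Bigr).
\]
In the variables $\log h_\tau$ the first term is strictly convex and coercive. The second is non-negative, and it is convex because the determinant is a power series with non-negative coefficients; see (\ref{fredholm}) below.

We will often rescale $h$. Since $t\bG(th)=(t^{-1}\One+\sum_\tau h_\tau\bA_\tau)^{-1}$ increases with $t$,
\begin{equation}
\bG(th)\succeq\bG(h)/t,\qquad
\nu_\tau(th)\ge\nu_\tau(h)+(t-1)h_\tau\sigma_\tau^2
\qquad(t\ge1),
\label{scaling}
\end{equation}
and both inequalities are reversed for $0<t\le1$.

\section{Learning curves for volume sampling}
\label{sec:volume}

Let $\langle\ldots\rangle_k$ denote the average over designs of size $k$ whose inputs are drawn independently from the $P_\tau$. \emph{Volume sampling} reweights this distribution by $\det\bK$, which has finite mean by Hadamard's inequality. The average posterior covariance is then
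\[
\bar\bG_k=\frac{\langle\Gcal\det\bK\rangle_k}{\langle\det\bK\rangle_k}.
\]
We want to compare $\bar\bG_k$ with $\bG(h)$. The first step is to obtain both from one generating function. This is the multi-task form of the identities for random sample size in~\cite{DerLiaMah20,DerKhaMah20}.

We use multi-index notation. The Fredholm expansion reads
\begin{equation}
\det\Bigl(\One+\sum_\tau z_\tau\bA_\tau\Bigr)=\sum_j\frac{z^j}{j!}\,\Delta_j,
\qquad \Delta_j=\langle\det(\bphi_\ell\T\bphi_m)\rangle_j\ge0 .
\label{fredholm}
\end{equation}
Expanding $\det\bK$ in principal minors of its noise-free part gives $\langle\det\bK\rangle_k=\sum_{j\le k}\binom kj\sigma^{2(k-j)}\Delta_j$. Hence $\sum_k z^k\langle\det\bK\rangle_k/k!$ equals (\ref{fredholm}) multiplied by $\exp(\sum_\tau\sigma_\tau^2z_\tau)$. Now fix a vector $\bu$ and $y\ge0$. Apply this identity to the features $(\One+y\bu\bu\T)^{-1/2}\bphi_\tau$, and multiply by $\det(\One+y\bu\bu\T)$. Because $\det\bK=\sigma^{2k}\det\Gcal^{-1}$, the result is
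\begin{equation}
Z(z,y):=e^{\sum_\tau\sigma_\tau^2z_\tau}\det\Bigl(\One+y\bu\bu\T+\sum_\tau z_\tau\bA_\tau\Bigr)
=\sum_k\frac{z^k}{k!}\bigl\langle(1+y\,\bu\T\Gcal\bu)\det\bK\bigr\rangle_k .
\end{equation}
Write $[z^k]$ for extraction of a coefficient. At $y=0$ we then have
\begin{equation}
\partial_y\log[z^k]Z=\bu\T\bar\bG_k\bu,\qquad
\partial_y\log Z(h,y)=\bu\T\bG(h)\bu,\qquad
h_\tau\partial_{z_\tau}\log Z(h,y)=\nu_\tau(h).
\label{logderivs}
\end{equation}

So we need to know how logarithmic derivatives change when evaluation at $z_\tau=h_\tau$ is replaced by extraction of a coefficient. We will do this for one task at a time, controlling the derivatives in all the remaining variables. This style of induction is modelled on the barrier argument of Marcus, Spielman and Srivastava~\cite{MarSpiSri15}.

A real polynomial is \emph{stable} if it does not vanish when all its arguments have positive imaginary part. We need the following published facts.
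\begin{itemize}
\item For p.s.d.\ matrices $\bB_i$, the polynomial $\det(\One+\sum_iz_i\bB_i)$ is stable. Differentiating a stable polynomial, or fixing a variable at a real value, gives a stable polynomial or zero~\cite{Wagner11}.
\item The distribution of a sum of independent Bernoulli variables is unimodal, and every mode differs from the mean by less than one (Darroch's theorem~\cite{Darroch64}).
\end{itemize}

\begin{lemma}
\label{lem:extract}
Let $F(z,y_1,\ldots,y_r)$ be a stable polynomial with non-negative coefficients, where $z$ is a single variable. For an integer $k\ge0$ put $F_k=[z^k]F$. Fix $h>0$ and $y\in[0,\infty)^r$ with $F(0,y)>0$ and $F_k(y)>0$, and let $\nu=h\,\partial_z\log F(h,y)$. Then $F_k$ is stable. If $k\ge\nu+1$, then
\[
\partial_{y_j}\log F_k(y)\le\partial_{y_j}\log F(h,y)\qquad\text{for all }j.
\]
If $k\le\nu-1$, the reverse inequalities hold.
\end{lemma}

\begin{proof}
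$F_k$ is obtained by differentiating and setting $z=0$, so it is stable. The polynomial $p(z)=F(z,y)$ has only real zeros, and these are negative. Thus $p(z)=p(0)\prod_i(1+a_iz)$ with $a_i>0$.

Let $q(z)=\partial_{y_j}F(z,y)$. For $\mathrm{Im}\,z>0$, consider $F$ as a polynomial in $y_j$ alone. It has no zeros in the open upper half plane, so its logarithmic derivative at a real point satisfies $\mathrm{Im}[q(z)/p(z)]\le0$. A real rational function with this property has simple poles with positive residues, and its polynomial part is affine with non-positive slope. The slope is zero here, since $q/p\ge0$ for $z>0$. Therefore
\[
\frac{q(z)}{p(z)}=c_0+\sum_i\frac{c_i}{1+a_iz},\qquad c_i\ge0\quad(i\ge1).
\]
Write $p(z)/(1+a_iz)=\sum_mb_{i,m}z^m$, with $b_{i,-1}=0$. Then
\[
\partial_{y_j}\log F_k(y)=\frac{[z^k]q}{[z^k]p}=c_0+\sum_ic_i\,\frac{b_{i,k}}{b_{i,k}+a_ib_{i,k-1}} .
\]
We compare this with $q(h)/p(h)$ term by term. The difference between the $i$-th fraction and $1/(1+a_ih)$ has the sign of $hb_{i,k}-b_{i,k-1}$.

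The numbers $b_{i,m}h^m$ are proportional to the distribution of a sum of independent Bernoulli variables with success probabilities $a_lh/(1+a_lh)$, $l\ne i$. The mean of this sum lies between $\nu-1$ and $\nu$. If $k\ge\nu+1$, Darroch's theorem puts every mode at or below $k-1$, so $hb_{i,k}\le b_{i,k-1}$. If $k\le\nu-1$, it puts every mode at or above $k$, so $hb_{i,k}\ge b_{i,k-1}$.
\end{proof}

The lemma says that rounding up one task lowers the value of $\nu$ for every other task. The rounding errors therefore do not accumulate, and we arrive at our first main result.

\begin{theorem}
\label{thm:volume}
In the setting of Sec.~\ref{sec:setup}, let $n\in[0,\infty)^T$ and $\nu(h)=n$. Let $k$ be a vector of non-negative integers with $k_\tau=0$ whenever $n_\tau=0$.
\begin{itemize}
\item[(i)] If $k_\tau\ge n_\tau+1$ for all tasks with $n_\tau>0$, then $\bar\bG_k\preceq\bG(h)$.
\item[(ii)] If $k_\tau\le n_\tau-1$ for all tasks with $n_\tau>0$, then $\bar\bG_k\succeq\bG(h)$.
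\end{itemize}
In particular, the average Bayes error of volume sampling on every task is at most the prediction (\ref{prediction}) in case (i), and at least the prediction in case (ii).
\end{theorem}

\begin{proof}
For tasks with $n_\tau=0$ set $z_\tau=0$ and drop the variable. Consider (i), and take $t<1$. By (\ref{scaling}), $k_\tau>\nu_\tau(th)+1$ for all remaining $\tau$.

Define $Z_m$ from $Z$ by replacing each $e^{\sigma_\tau^2z_\tau}$ with $(1+\sigma_\tau^2z_\tau/m)^m$, and by compressing the operators to the first $m$ vectors of an orthonormal basis. Then $Z_m$ is a stable polynomial with non-negative coefficients. The compressions converge in trace norm, so $Z_m\to Z$ locally uniformly. For large $m$ we thus have $k_\tau\ge z_\tau\partial_{z_\tau}\log Z_m+1$ at $(z,y)=(th,0)$, and all monomials $z^j$ with $j\le k$ have positive coefficients. The latter supplies the positivity assumptions of Lemma~\ref{lem:extract} at each step below.

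Apply the lemma to $z_1$, with the other variables at $z_\tau=th_\tau$ and $y=0$. The polynomial $[z_1^{k_1}]Z_m$ is stable, and none of its logarithmic derivatives exceeds the corresponding one of $Z_m$. The lemma therefore applies next to $z_2$, and so on. After the last task we have
\[
\partial_y\log[z^k]Z_m\le\partial_y\log Z_m(th,y)\qquad\text{at }y=0.
\]
Let $m\to\infty$ and then $t\to1$. By (\ref{logderivs}) this gives $\bu\T\bar\bG_k\bu\le\bu\T\bG(h)\bu$, and $\bu$ was arbitrary. For (ii), take $t>1$ and use the second half of the lemma in the same way.
\end{proof}

Tasks with $n_\tau=0$ receive no examples, so pure transfer learning is covered. Also, for any non-negative task weights, at least one design does as well as the average. There is thus a single design with $\lceil n_\tau\rceil+1$ examples per sampled task whose weighted Bayes error is at most the predicted one.

\section{Finding a design in polynomial time}
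\label{sec:algorithm}

The proof above does not say how to find such a design when $T$ is large. We now give a different argument that does. In this section each $P_\tau$ is supported on a finite pool, and the features of the pool points are given as finite-dimensional vectors, for example from a Cholesky factorization. Running time counts exact real additions, subtractions, multiplications, divisions, comparisons and square roots.

\subsection{Reduction to a rounding problem}

Take vectors $\bv_1,\ldots,\bv_N$ with weights $w_j>0$, and a partition of the indices into groups $I_1,\ldots,I_T$. Put
\[
\bR_0=\Bigl(\One+\sum_jw_j\bv_j\bv_j\T\Bigr)^{-1},\qquad p_j=w_j\bv_j\T\bR_0\bv_j .
\]
The $p_j$ are the ridge leverage scores. For a set $S$ of indices, let $\bPi_S$ be the projector onto the orthogonal complement of $\{\bv_j:j\in S\}$. This is what $\bR_0$ becomes if the weights are sent to infinity on $S$ and to zero elsewhere. The next two subsections prove the following.

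\begin{proposition}
\label{prop:round}
Let $n_\tau\ge\sum_{j\in I_\tau}p_j$, let $\bar n$ be the mean of the $n_\tau$, and let $0<\delta<1$. There is an absolute constant $c$ such that each of the following can be found deterministically, in time polynomial in $N$, $T$, the dimension and $1/\delta$.
\begin{itemize}
\item[(a)] Given a p.s.d.\ matrix $\bQ_1$, a set $S$ with $\tr\bQ_1\bPi_S\le(1+\delta)\,\tr\bQ_1\bR_0$ and $|S\cap I_\tau|\le n_\tau+c\log(2+n_\tau)$ for every $\tau$.
\item[(b)] Given p.s.d.\ matrices $\bQ_1,\ldots,\bQ_T$, a set $S$ with $\tr\bQ_i\bPi_S\le(1+\delta)\,\tr\bQ_i\bR_0$ for every $i$ and $\sum_\tau(|S\cap I_\tau|-n_\tau)_+\le cT\log(2+\bar n)$.
\end{itemize}
\end{proposition}

To connect this with GP regression, let $n=\nu(h)$ and $J=\lfloor\max_\tau n_\tau\rfloor+1$. For each task with $h_\tau>0$ and each $x$ in its pool, put $J$ indices $j$ into $I_\tau$. Give each of them a new coordinate direction $\bm{e}_j$ to represent its noise, and set
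\[
\bphi_j=\bphi_\tau(x),\qquad \bv_j=(\bphi_j,\sigma_\tau\bm{e}_j),\qquad
a_j=\frac{h_\tau P_\tau(x)}{J},\qquad \frac1{w_j}=\frac1{a_j}-\sigma_\tau^2 .
\]
The weights are positive because $h_\tau\sigma_\tau^2\le n_\tau<J$. By construction
\begin{equation}
\bv_j\T\bv_l+\delta_{jl}/w_j=\bphi_j\T\bphi_l+\delta_{jl}/a_j .
\label{samegram}
\end{equation}
The Woodbury identity now shows that the feature space block of $\bR_0$ is $(\One+\sum_ja_j\bphi_j\bphi_j\T)^{-1}=\bG(h)$. Likewise, the feature space block of $\bPi_S$ is the posterior covariance $\Gcal$ of the design $S$. Computing the $j$-th diagonal entry of the inverse of each side of (\ref{samegram}) gives
\[
1-p_j=(1-a_j\sigma_\tau^2)(1-a_j\bphi_j\T\bG(h)\bphi_j).
\]
Hence $p_j\le a_j[\sigma_\tau^2+\bphi_j\T\bG(h)\bphi_j]$, and summing over $I_\tau$ yields
\begin{equation}
\sum_{j\in I_\tau}p_j\le h_\tau(\sigma_\tau^2+\epsilon_\tau)=n_\tau .
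\label{leverage}
\end{equation}
The self-consistency equations thus provide exactly the hypothesis of the proposition.

\subsection{A direction of negative curvature}

During the rounding, some indices have been \emph{selected} (the set $S$), some have been discarded, and the rest are \emph{undecided} (the set $U$). The undecided indices have positive weights, which will change. We work with
\[
\bR=\bPi_S\Bigl(\One+\sum_{j\in U}w_j\bPi_S\bv_j\bv_j\T\bPi_S\Bigr)^{-1}\bPi_S ,
\]
which is the limit of infinite weights on $S$. For $j,k\in U$ define
\[
\bpsi_j=\sqrt{w_j}\,\bR^{1/2}\bv_j,\qquad p_j=|\bpsi_j|^2,\qquad s_j=p_j(1-p_j),\qquad c_{jk}=(\bpsi_j\T\bpsi_k)^2 .
\]
We have $\sum_{j\in U}\bpsi_j\bpsi_j\T=\bPi_S-\bR\preceq\One$, and therefore
\begin{equation}
\sum_{j\ne k}c_{jk}\le s_k .
\label{rowsum}
\end{equation}
Replace each undecided weight $w_j$ by $(1+x_j)w_j$, and put $\bB=\sum_jx_j\bpsi_j\bpsi_j\T$. Then $\|\bB\|\le\|x\|_\infty$, even for complex $x$, and
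\begin{equation}
\bR(x)=\bR^{1/2}(\One+\bB)^{-1}\bR^{1/2},\qquad
p_k(x)=(1+x_k)\,\bpsi_k\T(\One+\bB)^{-1}\bpsi_k .
\label{reweight}
\end{equation}

We will charge an undecided index $p^{1-\eta}$ rather than $p$. This concave charge favours scores near $0$ or $1$. The next lemma shows that a small $\eta$ is enough to rule out local minima, as long as many indices are undecided. It holds however unequal the prices $\mu_k$ are, and this is why $T$ will not enter the overhead.

\begin{lemma}
\label{lem:curvature}
Suppose $0<p_k<1$ for all $k\in U$. Let $\bQ$ be p.s.d., $\gamma_k>0$ and $0<\eta_k\le1/2$, and define
\[
\Lcal(x)=\tr\bQ\bR(x)+\sum_{k\in U}\gamma_k\,p_k(x)^{1-\eta_k},\qquad
\mu_k=\gamma_k(1-\eta_k)p_k^{-\eta_k},\qquad
\|x\|_*^2=\sum_k\mu_ks_kx_k^2 .
\]
Suppose that $g=\nabla\Lcal(0)$ satisfies $|g_j|\le\mu_js_j/(2N)$ for all $j$. Let $V\subseteq\mathbb{R}^U$ be a subspace of codimension at most $q$, where $\sum_k\eta_k(1-p_k)\ge8q+2$. Then every $\|\cdot\|_*$-orthonormal basis of $V$ contains a vector $y$ with $y\T\nabla^2\Lcal(0)y\le-1/N$.
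\end{lemma}

\begin{proof}
Put $d_k=\sum_{j\ne k}c_{jk}x_j$. Write $\bB\bpsi_k=x_kp_k\bpsi_k+\bm{r}_k$, so that $\bpsi_k\T\bm{r}_k=d_k$. Expanding (\ref{reweight}) gives
\begin{equation}
p_k(x)=p_k+[s_kx_k-d_k]+\bigl[|\bm{r}_k|^2-p_ks_kx_k^2-(1-2p_k)x_kd_k\bigr]+O(|x|^3).
\label{expansion}
\end{equation}
The function $\tr\bQ\bR(x)$ has non-positive first derivatives and a non-negative second-order term. Let $\Lcal_0(x)=\tr\bQ\bR(x)+\sum_k\mu_kp_k(x)$. At $x=0$ this has gradient $g$, and
\[
x\T\nabla^2\Lcal\,x=x\T\nabla^2\Lcal_0\,x-W(x),\qquad
W(x)=\sum_k\eta_k(1-p_k)\frac{\mu_k}{s_k}(s_kx_k-d_k)^2 .
\]

We first bound the Hessian from below. By (\ref{expansion}), $g_j\le\mu_js_j-\sum_{k\ne j}\mu_kc_{jk}$. The assumption on $g$ then gives
\[
\sum_{k\ne j}\mu_kc_{jk}\le\tfrac32\,\mu_js_j .
\]
Together with (\ref{rowsum}) and the Cauchy--Schwarz inequality, this yields
\[
\sum_k\frac{\mu_k}{s_k}d_k^2\le\sum_k\mu_k\sum_{j\ne k}c_{jk}x_j^2\le\tfrac32\|x\|_*^2\le\bigl(\tfrac54\bigr)^2\|x\|_*^2 .
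\]
Hence $\sum_k\mu_k|x_kd_k|\le\frac54\|x\|_*^2$, and (\ref{expansion}) gives $x\T\nabla^2\Lcal_0\,x\ge-\frac92\|x\|_*^2$. By the triangle inequality we also have $W(x)\le\frac12(\frac94)^2\|x\|_*^2$. Altogether
\begin{equation}
x\T\nabla^2\Lcal\,x\ge-8\|x\|_*^2 .
\label{lowerhess}
\end{equation}

Next we bound the trace from above. If only $x_j$ is non-zero, the Woodbury identity shows that $\bR(x)$ and all the $p_k(x)$ are affine functions of $x_j/(1+p_jx_j)$. Along this axis, therefore, $\Lcal_0(x)=\Lcal_0(0)+g_jx_j/(1+p_jx_j)$, and
\[
\partial_j^2\Lcal_0(0)=-2p_jg_j\le\mu_js_j/N .
\]
On the same axis, the term $k=j$ alone gives $W(x)\ge\eta_j(1-p_j)\|x\|_*^2$. So the trace of $\nabla^2\Lcal(0)$ relative to $\|\cdot\|_*$ is at most $1-\sum_j\eta_j(1-p_j)\le-8q-1$. By (\ref{lowerhess}), the orthogonal complement of $V$ contributes at least $-8q$. The trace on $V$ is thus at most $-1$, and a basis of $V$ has at most $N$ elements.
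\end{proof}

\subsection{The algorithm}

We now prove Proposition~\ref{prop:round}. Dropping a constraint once little of it remains undecided goes back to Beck and Fiala~\cite{BecFia81}. Descending a barrier potential with the help of a concave reserve is an idea from algorithmic discrepancy theory~\cite{BanLadVem22,PesVla23}, and potential descent also underlies recent algorithms for the Kadison--Singer problem~\cite{EzeJia26,Kathuria26}. Here the budgets are nonlinear in the weights and all coupled to each other, which is the reason for Lemma~\ref{lem:curvature}.

We may assume that initially $n_\tau=\sum_{j\in I_\tau}p_j$, since the conclusions only get weaker as $n_\tau$ grows. Omit any $\bQ_i$ that vanishes and normalize the others so that $\tr\bQ_i\bR_0=1$. Write $E_i=\tr\bQ_i\bR$ for the current errors.

The tasks are arranged in \emph{teams}. In case (a) each task is a team on its own, and in case (b) all tasks form one team. A team has an exponent $\eta$ and a \emph{deficit} $m=\sum(1-p_j)$, summed over its undecided indices. Each of its tasks has a budget $b_\tau$ and a load
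\[
L_\tau=|S\cap I_\tau|+\sum_{j\in U\cap I_\tau}p_j^{1-\eta}.
\]
At the start all indices are undecided, all teams are \emph{open}, $\eta=2^{-\lceil\log_2(2N)\rceil}$ and $b_\tau=L_\tau+1$. The potential is
\[
\Phi=\sum_i\frac{\delta}{1+\delta-E_i}+\sum_{\tau\ \mathrm{open}}\frac1{b_\tau-L_\tau},
\]
and its initial value is at most $2T$. Fix the parameters
\[
\beta=4N^2,\qquad \theta=\frac{\delta}{36T^2\beta N},\qquad
\omega=\frac{\delta}{36T\beta},\qquad \zeta=\frac{\theta\omega^2}{48T\beta^2N}.
\]
While some team is open, carry out the first of these steps that applies.
\begin{enumerate}
\item Suppose an open team of $a$ tasks has $\eta m<18a$. If $\eta<1/2$, double $\eta$ and raise each of its budgets by the resulting increase in load. If $\eta=1/2$, select all its undecided indices and close the team.
\item Suppose some $j\in U$ has $p_j<\theta$ or $p_j>1-\theta$. Discard $j$ in the first case and select it in the second.
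\item Change the undecided weights so as to lower $\Phi$, as described below.
\end{enumerate}
Each $\eta$ is a power of $1/2$, so loads can be computed by repeated square roots. A budget starts at no more than $N+1$ and is raised at most $\log_2(4N)$ times, each time by at most $N$. Thus $b_\tau\le\beta$ always. We will check that every step preserves the following invariant: all denominators in $\Phi$ are positive and $\Phi\le3T$. It implies that each denominator is at least $\delta/(3T)$, that $E_i\le2$, and that $L_\tau\le\beta$ for open tasks.

\paragraph{Steps 1 and 2.}
Doubling $\eta$ leaves $\Phi$ unchanged. Selecting indices lowers $\bR$, and with it all the $E_i$ and all remaining $p_k$. So closing a team cannot increase $\Phi$.

In step 2, selecting $j$ raises one load by at most $\theta$. Discarding $j$ corresponds to $x_j=-1$ in (\ref{reweight}), so it replaces $\bR$ by a matrix $\preceq\bR/(1-\theta)\preceq(1+2\theta)\bR$. In both cases each denominator falls by at most $2\theta\beta$, which is at most a fraction $1/(6TN)$ of its value. Hence $\Phi$ grows by at most $1/N$. Step 2 occurs at most $N$ times, and step 3 will lower $\Phi$. So $\Phi\le2T+1\le3T$ throughout.

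\paragraph{Step 3.}
Let $\Phi(x)$ be the potential after the reweighting (\ref{reweight}). Linearize it in the errors and loads:
\[
\Lcal(x)=\sum_i\frac{\delta\,E_i(x)}{(1+\delta-E_i)^2}+\sum_{\tau\ \mathrm{open}}\frac{L_\tau(x)}{(b_\tau-L_\tau)^2}.
\]
Up to a constant, this has the form in Lemma~\ref{lem:curvature}. At $x=0$ it has the same gradient as $\Phi$. The two Hessians agree on the subspace $V$ where the differentials of all the $E_i$ and all open loads vanish.

If $T'\ge1$ tasks are open, $V$ has codimension at most $q=2T'$, in both cases (a) and (b). Since step 1 does not apply, $\sum_k\eta_k(1-p_k)\ge18T'\ge8q+2$. Since step 2 does not apply, $s_j\ge\theta/2$. Also $\mu_j\ge1/(2\beta^2)$. Now either the gradient condition of the lemma fails for some coordinate, or the lemma applies and its vector can be found by Gram--Schmidt orthogonalization. Either way we obtain a direction $y$, normalized to $\|y\|_\infty=1$, with
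\begin{equation}
|y\T\nabla\Phi(0)|\ge\frac{\theta}{8\beta^2N}
\qquad\text{or}\qquad
\tfrac12\,y\T\nabla^2\Phi(0)\,y\le-\frac{\theta}{8\beta^2N}.
\label{direction}
\end{equation}

To fix the step length, take complex $x$ with $\|x\|_\infty\le\omega$. From (\ref{reweight}), $|E_i(x)-E_i|\le4\omega$ and $|p_k(x)/p_k-1|\le3\omega$. The second bound gives $|L_\tau(x)-L_\tau|\le6\omega\beta=\delta/(6T)$. So no denominator changes by more than half of its value. Thus $\Phi(x)$ is holomorphic there, with $|\Phi(x)|\le6T$.

By Cauchy's estimates, $\Phi(t\omega y)/(6T)=\sum_l\alpha_lt^l$ with all $|\alpha_l|\le1$. By (\ref{direction}), either $|\alpha_1|\ge\zeta$ or $\alpha_2\le-\zeta$. Step 3 applies the reweighting $x=t\omega y$ with $t=\pm\zeta/4$, the sign being chosen so that $\alpha_1t\le0$. The change in $\Phi/(6T)$ is at most $-\zeta|t|+2t^2=-\zeta^2/8$ in the first case, and at most $-\zeta t^2+2|t|^3=-\zeta^3/32$ in the second. The weights and the denominators stay positive, so the invariant holds.

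As $\Phi\ge0$, step 3 occurs at most $16/\zeta^3$ times. Step 1 occurs at most $T\log_2(4N)$ times. The algorithm therefore stops in polynomial time. At that point $U$ is empty, $\bR=\bPi_S$ and all $E_i<1+\delta$, as required.

\paragraph{Counting the examples.}
Consider a team of $a$ tasks. Let $\bar b\ge1$ be the mean of their final budgets, and $\bar n$ the mean of their $n_\tau$. Each time a new exponent $\eta$ is adopted, including the first one, we have $\eta m\le36a$. At that moment the total budget of the team rises by at most $\sum(p_j^{1-\eta}-p_j)$; for the first exponent we count the rise from the values $n_\tau+1$.

The weighted arithmetic--geometric mean inequality gives $p^{1-\eta}\le(1-\eta)p+\eta$ and $p^{1-\eta}\le(1-2\eta)p+2\eta\sqrt p$. Hence
\[
p^{1-\eta}-p\le\min\bigl\{\eta(1-p),\ 2\eta\sqrt{p(1-p)}\bigr\}.
\]
Sum over the undecided indices of the team, using Cauchy--Schwarz and $\sum p_j\le a\bar b$. The rise is then at most $a\min\{36,12\sqrt{\bar b\eta}\}$. At most $\log_2\bar b$ of the exponents exceed $1/\bar b$, and the others contribute a geometric series. So
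\[
\bar b\le\bar n+1+36\log_2\bar b+\frac{12}{1-2^{-1/2}} .
\]
This implies first $\bar b\le2\bar n+O(1)$, and then $\bar b\le\bar n+O(\log(2+\bar n))$, with absolute constants.

When the team closes, its deficit is below $36a$. Task $\tau$ ends up with at most $b_\tau+\sum_{j\in U\cap I_\tau}(1-p_j)$ selected indices. Since $b_\tau\ge n_\tau$, the sum of $(|S\cap I_\tau|-n_\tau)_+$ over the team is at most $a(\bar b-\bar n+36)$. Taking $a=1$ gives (a), and $a=T$ gives (b). This proves Proposition~\ref{prop:round}.\hfill$\square$

\medskip
Returning to GP regression, we obtain our second main result.

\begin{theorem}
\label{thm:algorithm}
Suppose each $P_\tau$ is supported on a finite pool. Let $h\in[0,\infty)^T$ be given, and let $n=\nu(h)$ and $0<\delta<1$. There is an absolute constant $c$ such that each of the following can be computed deterministically, with a number of exact real operations polynomial in the size of the input, $\max_\tau n_\tau$ and $1/\delta$.
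\begin{itemize}
\item[(a)] For given weights $\pi_\tau\ge0$, a design with $\sum_\tau\pi_\tau\ena_\tau\le(1+\delta)\sum_\tau\pi_\tau\epsilon_\tau$ and
\begin{equation}
k_\tau\le n_\tau+c\log(2+n_\tau)\qquad\text{for every }\tau .
\label{caps}
\end{equation}
\item[(b)] A design with $\ena_\tau\le(1+\delta)\epsilon_\tau$ for every $\tau$, and with $\sum_\tau(k_\tau-n_\tau)_+\le cT\log(2+\bar n)$, where $\bar n$ is the mean of the $n_\tau$.
\item[(c)] A list of designs, each obeying (\ref{caps}), over which the average of $\ena_\tau$ is at most $(1+\delta)\epsilon_\tau$ for every $\tau$.
\end{itemize}
All inputs for task $\tau$ come from its pool, and tasks with $n_\tau=0$ receive no examples.
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Proposition~\ref{prop:round} and (\ref{leverage}). We use the matrix $\sum_\tau\pi_\tau\bA_\tau$ for (a) and the matrices $\bA_\tau$ for (b), extended by zero on the noise coordinates.

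For (c), ignore tasks with $\bA_\tau=0$. Given a probability vector $\pi$, apply (a) with weights $(\pi_\tau+\delta/T)/\epsilon_\tau$. The ratios $u_\tau=\ena_\tau/\epsilon_\tau$ then satisfy $\sum_\tau\pi_\tau u_\tau\le(1+\delta)^2$ and $0\le u_\tau\le4T/\delta$. Repeat this for $r$ rounds, updating $\pi$ by multiplicative weights. For payoffs in $[0,u_{\max}]$ and $r\ge\log T$, that rule keeps the largest average of any $u_\tau$ within $O(u_{\max}\sqrt{\log T/r})$ of the average of $\sum_\tau\pi_\tau u_\tau$~\cite{FreSch97}. Polynomially many rounds make every average at most $1+4\delta$, and we rescale $\delta$.
\end{proof}

The running time involves no condition number and no noise level. The constant $c$ and the degree of the polynomial that our proof gives are large, however, and we do not propose the algorithm for practical use as it stands.

\section{Results and discussion}
\label{sec:discussion}

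Having shown that the prediction can be attained, we now ask how far it can be beaten.

\subsection{Worst-case optimality}

For a factorizing covariance, the prediction depends on the kernel and the input distributions only through the eigenvalues. We show that, in a high-dimensional limit, no better guarantee can be based on this information.

Fix a p.s.d.\ matrix $\bD$, positive numbers $\lambda_1,\ldots,\lambda_M$, positive noise variances and integers $n_\tau\ge0$. Let $h$ and $\epsilon_\tau$ be the corresponding solution of (\ref{prediction}). For $r\ge1$ form a list $\lambda^{(r)}$ of $rM$ eigenvalues, in which each $\lambda_i/r$ appears $r$ times. Let $\mathcal{C}_r$ be the class of models with covariance $D_{\tau\tau'}\sum_i\lambda_i^{(r)}\varphi_i(x)\varphi_i(x')$, where each $P_\tau$ is supported on a finite pool and the $\varphi_i$ are orthonormal under each $P_\tau$. The pools of different tasks may differ. For every model in $\mathcal{C}_r$, the solution of (\ref{prediction}) at sample sizes $rn$ is $rh$, and the predicted errors are again $\epsilon_\tau$.

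\begin{theorem}
\label{thm:minimax}
With these data fixed, the following hold as $r\to\infty$.
\begin{itemize}
\item[(i)] For every model in $\mathcal{C}_r$, volume sampling with size exactly $rn$ has average Bayes error at most $\epsilon_\tau+O(1/r)$ on every task, uniformly over the class.
\item[(ii)] There is a model in $\mathcal{C}_r$ for which every design of size $rn$, with the inputs for each task taken from its own pool, has $\ena_\tau\ge\epsilon_\tau-o(1)$ on every task.
\end{itemize}
Consequently, for all weights $\pi_\tau\ge0$,
\[
\lim_{r\to\infty}\ \sup_{\mathcal{C}_r}\ \min_{\mathrm{designs}}\ \sum_\tau\pi_\tau\ena_\tau=\sum_\tau\pi_\tau\epsilon_\tau ,
\]
where the minimum is over the designs in (ii).
\end{theorem}

\begin{proof}
Let $c_1$ be the largest value of $1/(h_\tau\sigma_\tau^2)$ over tasks with $n_\tau>0$. Apply Theorem~\ref{thm:volume} at the points $(1\mp c_1/r)rh$ and use (\ref{scaling}). This shows that volume sampling with size $rn$ has average error $\epsilon_\tau+O(1/r)$, as a bound in both directions, whether or not the $P_\tau$ are finitely supported. In particular (i) holds.

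For (ii) we use the linear kernel $\sum_i\lambda_i^{(r)}\xi_i\xi_i'$ on $\mathbb{R}^{rM}$, at first with standard Gaussian inputs $\bxi$. The features are $\bphi_\tau(\bxi)=\bB_\tau\bxi$, where $\bB_\tau=\bD^{1/2}\bm{e}_\tau\otimes\mathrm{diag}(\lambda^{(r)})^{1/2}$, and $\bA_\tau=\bB_\tau\bB_\tau\T$. With $\|\cdot\|_F$ the Frobenius norm,
\[
\|\bB_\tau\|=O(r^{-1/2}),\qquad \|\bA_\tau\|=O(r^{-1}),\qquad \|\bA_\tau\|_F=O(r^{-1/2}).
\]
Let $\bX$ have rows $\bphi_\ell\T/\sigma_{\tau_\ell}$, so that $\ena_\tau=\tr\bA_\tau(\One+\bX\T\bX)^{-1}$. The gradient in $\bX$ is $-2\bX\Gcal\bA_\tau\Gcal$, and $\|\bX\Gcal\|\le1/2$. Therefore
\begin{equation}
|\ena_\tau(\bX)-\ena_\tau(\bX')|\le O(r^{-1/2})\,\|\bX-\bX'\|_F .
\label{lipschitz}
\end{equation}
We will use Gaussian concentration: an $L$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2L^2}$~\cite{BouLugMas13}.

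\emph{Independent inputs.} Let $\bar\epsilon_\tau=\langle\ena_\tau\rangle_{rn}$. By (\ref{lipschitz}), $\ena_\tau$ is $O(1/r)$-Lipschitz in the inputs. For fixed $s>0$ it thus exceeds $\bar\epsilon_\tau+s$ with probability $e^{-\Omega(r^2)}$. Volume sampling reweights by $\det(\One+\bX\bX\T)$. This weight is at least one, and by Hadamard's inequality its second moment is $e^{O(r)}$. By Cauchy--Schwarz, the same event has probability $e^{-\Omega(r^2)}$ under volume sampling. As $\ena_\tau$ is bounded, its average under volume sampling is at most $\bar\epsilon_\tau+o(1)$. The first paragraph now gives $\bar\epsilon_\tau\ge\epsilon_\tau-o(1)$.

\emph{Designs with few repetitions.} Draw independent pools of $r^3$ Gaussian inputs for each task. Fix in advance a choice of at most $rn_\tau$ pool indices for each task, with no index used more than $\lceil\sqrt r\rceil$ times. Its mean error is at least $\bar\epsilon_\tau$. To see this, note that $\sum_{j=1}^m\bphi_j\bphi_j\T$ is the average of the $m$ matrices $m\bphi_j\bphi_j\T$. By convexity of the matrix inverse, replacing $m$ copies of one input by $m$ independent inputs cannot raise the mean error. Adding further examples cannot raise it either.

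By (\ref{lipschitz}), the error of this choice is $O(r^{-3/4})$-Lipschitz in the pool vectors. It therefore falls below $\bar\epsilon_\tau-s$ with probability $e^{-\Omega(r^{3/2})}$. There are only $e^{O(r\log r)}$ choices. With probability tending to one, all of them have $\ena_\tau\ge\epsilon_\tau-o(1)$ on all tasks.

\emph{All designs.} In any design of size $rn$, only $O(\sqrt r)$ inputs are used more than $\lceil\sqrt r\rceil$ times. Cutting their multiplicities down to this value changes $\Gcal$ by a matrix of rank $O(\sqrt r)$ and norm at most one. This changes $\ena_\tau$ by $O(r^{-1/2})$, so the lower bound extends to all designs.

\emph{Exact orthonormality.} Let $\bm{S}_\tau$ be the second moment matrix of pool $\tau$. The mean of $\|\bm{S}_\tau-\One\|_F^2$ is $rM(rM+1)/r^3$. So with probability tending to one, $\|\bm{S}_\tau-\One\|=o(1)$ and, by Gaussian concentration, every pool vector has $|\bxi|^2\le2rM$. Fix pools for which all these events hold. Replace each $\bxi$ in pool $\tau$ by $\bm{S}_\tau^{-1/2}\bxi$, and let $P_\tau$ be uniform on the new pool. The resulting model lies in $\mathcal{C}_r$ and has exactly the operators $\bA_\tau$. Each of the $O(r)$ rows of $\bX$ has moved by $o(1)$, so by (\ref{lipschitz}) all errors have changed by $o(1)$. This proves (ii).
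\end{proof}

Choosing inputs in response to earlier outputs does not evade (ii). The posterior covariance still depends only on the final design, so the error of such a strategy is an average of errors of designs.

\subsection{Optimal learning curves for a given covariance}

Theorem~\ref{thm:volume} is an operator inequality, so the distributions used for sampling need not be those used for testing. Fix a p.s.d.\ test operator $\bQ$ of finite trace, for example the one for a single target task. Let $\epsilon_{\rm opt}(n)$ be the infimum of $\tr\bQ\Gcal$ over all designs of size $n$. Let $\epsilon_{\rm pred}(n)$ be the infimum of $\tr\bQ\bG(h)$, with $\nu(h)=n$, over all sampling distributions $P_\tau$. For every covariance and all integers $n_\tau\ge1$,
\begin{equation}
\epsilon_{\rm pred}(2n)\le\epsilon_{\rm opt}(n)\le\epsilon_{\rm pred}(n_1-1,\ldots,n_T-1).
\end{equation}
The upper bound is Theorem~\ref{thm:volume}(i). For the lower bound, take any design of size $n$. Let $P_\tau$ be uniform on its inputs for task $\tau$, and solve $\nu(h)=2n$. Since $h_\tau\bA_\tau\preceq\bG(h)^{-1}$, we have $h_\tau\epsilon_\tau(h)\le\mathrm{rank}\,\bA_\tau\le n_\tau$. Hence $h_\tau\ge n_\tau/\sigma_\tau^2$, which gives $\bG(h)\preceq\Gcal$.

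With symmetry, no optimization over the $P_\tau$ is needed. Suppose the inputs are uniform on a torus and all covariances are continuous functions of $x-x'$. Let $\epsilon_\tau$ be the prediction at integer sample sizes $n$, and put $\kappa=1+\max_\tau\epsilon_\tau/\sigma_\tau^2$. Translating a whole design does not change its errors. Averaging over translations and using convexity, as in~\cite{OppViv99}, gives $\ena_\tau\ge\epsilon_\tau(h')$ with $h'_\tau=n_\tau/\sigma_\tau^2\le\kappa h_\tau$. In the other direction, suppose $n_{\min}=\min_\tau n_\tau>\kappa$ and apply Theorem~\ref{thm:volume}(i) at the point $(1-\kappa/n_{\min})h$. With (\ref{scaling}) these two bounds give
\[
\frac{\epsilon_\tau}{\kappa}\le\inf_{\text{designs of size }n}\ena_\tau\le\frac{\epsilon_\tau}{1-\kappa/n_{\min}} .
\]
As all $n_\tau\to\infty$ we have $\kappa\to1$, so the prediction is asymptotically exact for optimal designs. In this setting the asymptotic multi-task gains computed from (\ref{prediction}) in~\cite{AshSol12} are therefore also the gains under the best choice of inputs. Where transfer is predicted to be asymptotically useless, optimizing the design does not rescue it.

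\subsection{Two examples}
\label{sec:examples}

Choosing the inputs is essential. Take one task with $M\ge2$ equally likely inputs and $\bphi(x)=\bm{e}_x$, and let $n=2M$. Then $h\epsilon\le M$, so $h\sigma^2\ge M$ and the predicted error is at most $\sigma^2$. With $k$ independent inputs, the test point is unseen with probability $(1-1/M)^k$, and the average error is at least this large. For any fixed $k$, the ratio of the two diverges as $\sigma\to0$.

The extra example in Theorem~\ref{thm:volume}(i) cannot be removed in general, whatever design is used. Let task 1 have two equally likely inputs with features $(3,\pm1)/\sqrt{10}$. Let task 2 have the single feature $(0,1)$, and take $n=(1,0)$. As $\sigma_1\to0$ one finds $h_1\to10/3$ and $\epsilon_2\to3/4$. But either choice of one example for task 1 gives $\ena_2\to9/10$.

\subsection{Experimental design and column selection with quotas}

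The self-consistency equations can also be read as a price for rounding. A fractional design puts total mass $t_\tau$ on task $\tau$, spread according to $P_\tau$. Its posterior covariance is $\bG(h)$ with $h_\tau=t_\tau/\sigma_\tau^2$. Then $\nu_\tau(h)=t_\tau+h_\tau\epsilon_\tau$, and the terms $h_\tau\epsilon_\tau$ add up to the effective dimension $\tr[\One-\bG(h)]$. By Theorem~\ref{thm:volume}, every fractional Bayesian A-design can be matched by an integral one, with repetitions. Each group pays only its own share of the effective dimension, plus fewer than two examples. For one group and a flat prior this agrees, up to those two examples, with the optimal rounding of~\cite{NikSinTan22}.

Proposition~\ref{prop:round} applies directly to column subset selection. Let the columns $\bv_j$ of a matrix be divided into any number of groups. Take $w_j=1/\lambda$ and $\bQ_1=\sum_j\bv_j\bv_j\T$, and let $n_\tau$ be the sum of the ridge leverage scores in group $\tau$. We obtain in polynomial time at most $n_\tau+O(\log(2+n_\tau))$ columns from each group, with squared Frobenius residual at most $(1+\delta)\lambda\sum_\tau n_\tau$. Apart from the factor $1+\delta$, this is the expected residual found in~\cite{DerKhaMah20} for a determinantal sample that obeys no quotas.

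\section{Conclusion}

The equations of Ashton and Sollich were derived as an approximation for random inputs. We have shown that they describe what can be guaranteed with chosen inputs. For any correctly specified multi-task GP with finite trace and positive noise, they give the learning curve of volume sampling to within one example per task. For finite pools, a weighted sum of the predicted errors can be reached in polynomial time, up to a factor $1+\delta$, with a logarithmic number of extra examples per task. In a high-dimensional limit with separate pools, they give the exact worst-case error of the best design. The overheads do not grow with the number of tasks, and the attainability results do not require the covariance to factorize.

Two questions seem natural next. One is whether a polynomial-time algorithm can manage with a bounded number of extra examples per task. Our logarithm arises because each doubling of the exponent $\eta$ is paid for separately. The other concerns tasks that all share one pool. The guarantees hold there too, but a design can then query several tasks at the same input. The lower bound of Theorem~\ref{thm:minimax} does not cover this case, and we do not know the worst-case learning curve for it.

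\end{document}
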